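# The Frozen Key Matters: Sharp Spectral Thresholds for Reparameterized Low-Rank Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharing one low-rank update between queries and values has been proposed as a way to make Low-Rank Adaptation (LoRA) sample efficient. The supporting theory derives an $n^{-1/4}$ estimation rate in an over-specified mixture of experts, after replacing the frozen key matrix by the identity. We determine for which invertible keys this rate is correct. For rank at least two, it holds at every ground truth if and only if all eigenvalues of the key lie less than **45°** from the real axis. For rank one, the threshold is **60°**. Beyond the threshold, no polynomial rate holds for all numbers of fitted experts. A purely imaginary eigenvalue gives the exact rate $n^{-1/(2k)}$, where $k$ is the number of fitted experts per true expert. Our lower bounds hold for least squares at a fixed ground truth, and our upper bounds have no logarithmic factors. We also give two ways of sharing that restore $n^{-1/4}$ for every invertible key.

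## 1. Introduction

LoRA (Hu et al., 2022) fine-tunes a transformer by adding low-rank updates to frozen weights, usually those of the queries and values. Truong et al. (2025) proposed RepLoRA, which generates both updates from a common source. They analyze a mixture of experts (MoE) in which one matrix updates both an expert and its gating score. For this model they state that least squares recovers over-specified parameters at rate $n^{-1/4}$, up to a logarithm.

The model also contains a key matrix $K$, which is known and never trained. Their proof takes $K=I$ and notes that the technique extends to other keys. We ask whether the key really is harmless: *for which frozen keys does sharing work?*

The answer depends on one number. Let $\theta(K)\in[0^\circ,90^\circ]$ be the largest angle between an eigenvalue of $K$ and the real axis, and let $\theta_r$ be a critical angle depending on the LoRA rank $r$:

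$$
\theta(K):=\max_{\lambda\in\operatorname{spec}K}\arccos\frac{|\operatorname{Re}\lambda|}{|\lambda|},\qquad 
\theta_r:=\begin{cases}60^\circ,&r=1,\\ 45^\circ,&r\ge2.\end{cases}
$$

With $k$ fitted experts per true expert, least squares estimates the gating scores at the following rates. Section 5 gives the conditions on the ground truth.

| Frozen key | Rate |
|---|---|
| $\theta(K)<\theta_r$ | exactly $n^{-1/4}$, for $k\ge2$ |
| $\theta(K)=\theta_r$ | no faster than $n^{-1/8}$, for $k\ge8$ |
| $\theta(K)>\theta_r$ | no faster than $n^{-1/(2t)}$, for $k\ge2t^2$ and $t\ge2$ |
| $\theta(K)=90^\circ$ | exactly $n^{-1/(2k)}$, for $k\ge2$ |

Conditioning plays no role, since planar rotations already realize all four rows. The identity is also atypical. If $K$ has independent standard Gaussian entries, the circular law (Tao & Vu, 2010) gives $\theta(K)\to90^\circ$ in probability as the dimension grows.

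**Contributions.** **(i)** We characterize what the shared model identifies. **(ii)** We prove that $\theta(K)<\theta_r$ is necessary and sufficient for the $n^{-1/4}$ rate to hold at every ground truth. **(iii)** We find the exact rate for the worst keys. **(iv)** We extend the criterion to other linear ties between query and value, two of which work for every invertible key.

**Organization.** Section 2 reviews earlier work and Section 3 sets up the model. Section 4 treats identifiability. Section 5 states the rates, and Section 6 applies them to the design of the reparameterization. Section 7 concludes. The main proofs are in Appendix A.

**Notation.** We write $[L]=\{1,\dots,L\}$ and $\mathrm i=\sqrt{-1}$. A vector $a$ is identified with the linear form $a(x)=a^\top x$. On matrices and on polynomials of bounded degree, $\|\cdot\|$ is any fixed norm. The $L^2(\mu)$ norm is $\|\cdot\|_\mu$. Constants in $\lesssim$ and $O(\cdot)$ may depend on the model and the ground truth, but not on $n$ or the fitted measure.

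## 2. Related Works

**Reparameterized fine-tuning.** Le et al. (2025) studied parameter sharing in prefix-tuning through an MoE regression model. Truong et al. (2025), the closest work to ours, carried this approach to LoRA. Diep et al. (2025a,b) extended it to multiple heads and to weight-decomposed adapters. The rates stated in these LoRA analyses do not depend on the key.

**Mixture of experts.** Nguyen et al. (2024) and Akbarian et al. (2024) analyze least squares with linear and quadratic gates. They obtain $n^{-1/4}$ rates, up to logarithms, under strong identifiability conditions that linear experts violate. We follow their strategy of bounding a Voronoi loss (Manole & Ho, 2022) by the regression error. Zhang & Zhang (2026) observed that duplicating all experts with a common gate shift can defeat such bounds. Our lower bounds also split all experts simultaneously. In a shared model, however, the split moves the experts as well, and the key decides how well it can be hidden.

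**Over-specified mixtures.** The pointwise rate $n^{-1/4}$ goes back to Chen (1995). Heinrich & Kahn (2018) showed that minimax rates can be slower, so we compare all keys at a fixed truth. Ho & Nguyen (2016) related slower pointwise rates to the solvability of polynomial systems. The systems in this paper depend on $K$, and we decide their solvability from its spectrum.

## 3. Preliminaries

**Shared LoRA as an MoE.** Let $d\ge2$, let $1\le r\le d$, and let $K\in\mathbb R^{d\times d}$ be invertible. In the linear reparameterization of Truong et al. (2025, Section 5.2.1), expert $i$ has output $(M_V+Z_i)x$ and score $x^\top(M_Q+Z_i)Kx+c_i$. The matrices $M_Q$ and $M_V$ are known, and $\operatorname{rank}Z_i\le r$.

The matrix $M_Q$ cancels in the softmax, and $M_Vx$ can be subtracted from the response. With normalized weights $w_i\propto e^{c_i}$ and mixing measure $G=\sum_iw_i\delta_{Z_i}$, what remains is

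$$
f_G(x)=\frac{\sum_iw_ie^{q_{Z_i}(x)}Z_ix}{D_G(x)},\qquad D_G=\sum_iw_ie^{q_{Z_i}},\qquad q_Z(x)=x^\top ZKx .
$$

We call the quadratic form $q_Z$ the *gate* of $Z$.

**Problem setup.** As in that paper, the parameter space is compact. Let $\mathcal G$ be the set of probability measures with at most $L'$ atoms that satisfy $\operatorname{rank}Z_i\le r$, $\|Z_i\|\le R$ and $w_i\ge\underline w>0$. The truth $G_*=\sum_{j=1}^Lw_j^*\delta_{Z_j^*}\in\mathcal G$ has distinct gates $q_1^*,\dots,q_L^*$. We observe independent samples

$$
Y_s=f_{G_*}(X_s)+\varepsilon_s,\qquad X_s\sim\mu,\quad \varepsilon_s\sim\mathcal N(0,\nu^2I_d),\qquad s\in[n].
$$

The noise is independent of the inputs, $\nu>0$, and the support of $\mu$ is compact with nonempty interior. The estimator $\widehat G_n$ is any measurable minimizer of $\sum_s|Y_s-f_G(X_s)|^2$ over $\mathcal G$.

For negative results we always assume that $\mathcal G$ leaves room to split the true atoms. That is, $\|Z_j^*\|<R$ for all $j$, and $\underline w$ is small enough in terms of $K$, $L'$ and $G_*$.

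## 4. What the Shared Structure Identifies

Without sharing, adding one quadratic form to every gate leaves the regression function unchanged. Sharing removes this ambiguity.

**Proposition 4.1.** *We have $f_G=f_{G'}$ $\mu$-almost everywhere if and only if, for every quadratic form $q$, the two sums*

$$
\sum_{i:\,q_{Z_i}=q}w_i\qquad\text{and}\qquad\sum_{i:\,q_{Z_i}=q}w_iZ_i
$$

*are the same for $G$ and $G'$.*

The proof is in Appendix A.1. For $r\ge2$ and $L'>L$, it follows that the individual updates are not identifiable, even when $K=I$. Choose $U\in\mathbb R^{d\times r}$ of rank $r$ whose range contains that of $Z_1^*$, and a small skew-symmetric $\Omega\ne0$. The matrices $Z_1^*\pm U\Omega U^\top K^{-1}$ have rank at most $r$, gate $q_1^*$ and mean $Z_1^*$. They can therefore replace $Z_1^*$ without changing $f_{G_*}$.

So the regression error cannot control the loss in Theorem 5.2 of Truong et al. (2025), which measures individual updates. We measure the gates instead. This makes our lower bounds stronger, because gate errors are bounded by a constant times update errors.

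**Voronoi loss.** Assign each atom of $G$ to a nearest true gate, which gives cells $\mathcal V_1,\dots,\mathcal V_L$. For $i\in\mathcal V_j$, put $\Delta_i=Z_i-Z_j^*$ and $p_i=q_{\Delta_i}$. Define

$$
\rho(G):=\max_i\|p_i\|,\qquad
\mathcal D(G):=\sum_{j}\Big|\sum_{i\in\mathcal V_j}w_i-w_j^*\Big|+\sum_j\Big\|\sum_{i\in\mathcal V_j}w_ip_i\Big\|+\rho(G)^2 .
$$

We say that the rate is *no faster than* $a_n$ if

$$
\liminf_{n\to\infty}\ \mathbb P_{G_*}\big(\rho(\widehat G_n)\ge Ma_n\big)>0\qquad\text{for every }M>0 .
$$

It is *exactly* $a_n$ if, in addition, $\rho(\widehat G_n)=O_P(a_n)$.

The regression function itself is estimated at the parametric rate for every key.

**Proposition 4.2.** *If the data are generated by $G$, then $\|f_{\widehat G_n}-f_G\|_\mu=O_P(n^{-1/2})$, uniformly over $G\in\mathcal G$.*

The proof is in Appendix A.6.

## 5. Theoretical Analysis: Beyond and Below the Critical Angle

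### 5.1 At and Beyond the Critical Angle: Suboptimal Sample Complexity

We first let the rank be over-specified along with the number of experts. For $r\le2$, the following condition means that the true update is zero.

**Theorem 5.1.** *Suppose that $\operatorname{rank}Z_j^*\le\max(r-2,0)$ for all $j$.*

*(a) If $\theta(K)=\theta_r$ and $L'\ge8L$, the rate is no faster than $n^{-1/8}$.*

*(b) If $\theta(K)>\theta_r$ and $L'\ge2t^2L$ for an integer $t\ge2$, the rate is no faster than $n^{-1/(2t)}$.*

The proof is in Appendix A.3. It splits each true expert into a cloud whose gates spread by $\epsilon$ while the regression function moves by only $O(\epsilon^t)$. No test can detect such a cloud from $o(\epsilon^{-2t})$ samples. In particular, the rate stated by Truong et al. (2025) fails on an open set of keys, even for the identifiable parameters.

The next result shows how slow the rate can be.

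**Theorem 5.2.** *Let $k=\lfloor L'/L\rfloor\ge2$, and suppose that no true gate is the midpoint of two others.*

*(a) For every invertible $K$, we have $\rho(\widehat G_n)=O_P(n^{-1/(2k)})$. Moreover, $\sum_{i\in\mathcal V_j}w_i\Delta_i=O_P(n^{-1/2})$ in every cell of $\widehat G_n$.*

*(b) Suppose that $\theta(K)=90^\circ$, and that either $L=1$ or $\operatorname{rank}Z_j^*<r$ for all $j$. Then the rate is exactly $n^{-1/(2k)}$.*

The proof is in Appendix A.4. For example, take any single true update and a key that rotates one plane by a right angle. With ten fitted experts, the rate is exactly $n^{-1/20}$. By part (a), it is the individual fitted experts that are slow. Their average still converges at rate $n^{-1/2}$.

### 5.2 Below the Critical Angle: Optimal Sample Complexity

Below the critical angle, the upper bound needs no further condition on the truth.

**Theorem 5.3.** *If $\theta(K)<\theta_r$, then $\mathcal D(G)\lesssim\|f_G-f_{G_*}\|_\mu$ for all $G\in\mathcal G$. Consequently,*

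$$
\mathcal D(\widehat G_n)=O_P(n^{-1/2}).
$$

*Suppose also that $L'\ge2L$, and that either $L=1$ or $\operatorname{rank}Z_j^*<r$ for all $j$. Then the rate is exactly $n^{-1/4}$.*

The proof is in Appendix A.5. To reach error $\epsilon$, gates fitted once need $O(\epsilon^{-2})$ samples and the others need $O(\epsilon^{-4})$. Combining this with Theorem 5.1 for $t=4$ answers our question.

**Corollary 5.4.** *For an invertible key $K$ and a rank $r$, the following are equivalent:*

1. *$\theta(K)<\theta_r$.*
2. *$\rho(\widehat G_n)=O_P(n^{-1/4})$ for all $L'$, $\underline w$ and $G_*$.*
3. *$\rho(\widehat G_n)=o_P(n^{-1/8})$ for all $L'$, $\underline w$ and $G_*$.*

## 6. Key-Aligned Reparameterization

The key is given, but the tie between query and value can be chosen. Keep the query update $Z$, and fix invertible matrices $W_1$ and $W_2$.

**Corollary 6.1.** *If the value update is $W_2ZW_1$, the results of Section 5 hold with $\theta(W_1^{-1}K)$ in place of $\theta(K)$. If it is $W_2Z^\top W_1$, they hold with $\theta(W_1)$ in place of $\theta(K)$.*

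*Proof.* In the first case put $Z'=ZW_1$. The gate is $x^\top Z'W_1^{-1}Kx$ and the expert is $W_2Z'x$. In the second case put $Z'=K^\top Z^\top W_1$. The gate is $x^\top Z'W_1^{-1}x$ and the expert is $W_2K^{-\top}Z'x$. Note that $\theta(W_1^{-1})=\theta(W_1)$.

Both substitutions preserve ranks and gates, and $\|Z\|$ is a norm of $Z'$. The remaining invertible output factor changes distances between regression functions by a bounded factor, and it does not affect the proof of Proposition 4.2. ∎

Thus the value updates $ZK$ and $Z^\top$ each give the $n^{-1/4}$ bound for every invertible key, with no extra parameters. The transposed form is the orientation in which Truong et al. (2025, Section 4) write an attention head, whereas their regression model uses $Z$ itself. The corollary shows that the two orientations are statistically different. It also shows that the thresholds return in the transposed form once the tie includes a nontrivial $W_1$.

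## 7. Conclusion

In the MoE model of shared LoRA, the frozen key determines the estimation rate through the angles of its eigenvalues. The thresholds are exactly $45^\circ$ and $60^\circ$, and aligning the tie with the key removes the obstruction.

Some questions remain open. For $\theta_r<\theta(K)<90^\circ$, our bounds on the sample complexity exponent are of orders $\sqrt k$ and $k$, and they do not match. We have not determined the threshold for an individual truth without spare rank. Singular keys and the learned nonlinear heads of practical RepLoRA are outside our results.

## A. Proofs of Theoretical Results

We use two facts repeatedly. First, a real analytic function that vanishes $\mu$-almost everywhere vanishes identically. Second, exponentials of distinct quadratic forms are linearly independent over the polynomials, as one sees by comparing growth along a generic line through the origin. Together they give the following.

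**(F)** For a fixed finite set of quadratic forms $Q$ and polynomials $F_Q$ of bounded degree, $\max_Q\|F_Q\|\lesssim\|\sum_QF_Qe^Q\|_\mu$.

### A.1 Proof of Proposition 4.1

Sufficiency is immediate from the formula for $f_G$. For necessity, write

$$
D_GD_{G'}(f_G-f_{G'})=\sum_{i,l}w_iw_l'\,e^{q_{Z_i}+q_{Z_l'}}(Z_i-Z_l')x. \tag{1}
$$

Suppose this vanishes. By (F), for each $Q$ the sum of $w_iw_l'(Z_i-Z_l')$ over the pairs with $q_{Z_i}+q_{Z'_l}=Q$ is zero. Take the gate of this matrix, multiply by $2e^Q$, and sum over $Q$. Since $x\cdot\nabla q=2q$, we obtain

$$
D_{G'}\;x\cdot\nabla D_G-D_G\;x\cdot\nabla D_{G'}=0 .
$$

So $D_G/D_{G'}$ is constant along rays, and it equals $1$ at the origin. Hence the denominators of $f_G$ and $f_{G'}$ agree, and then so do the numerators. Applying (F) to each gives the claim. ∎

### A.2 Auxiliary Results

Write $\delta=\|f_G-f_{G_*}\|_\mu$ and $\rho=\rho(G)$. For a vector field $F$, put $\widetilde F(x)=(K^{-1}x)^\top F(x)$. If $F(x)=Zx$, then $\widetilde F(x)=q_Z(K^{-1}x)$, so this operation keeps only the gate of $Z$.

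Define the cell moments

$$
P_{j,m}=\frac1{w_j^*}\sum_{i\in\mathcal V_j}w_i\,p_i^m,\qquad T_{j,m}(x)=\frac1{w_j^*}\sum_{i\in\mathcal V_j}w_i\,p_i(x)^m\Delta_ix .
$$

They are homogeneous of degrees $2m$ and $2m+1$. Although $\Delta_i$ need not be small, we have

$$
\widetilde T_{j,m}(x)=\frac1{w_j^*}\sum_{i\in\mathcal V_j}w_i\,p_i(x)^mp_i(K^{-1}x)=O(\rho^{m+1}). \tag{2}
$$

Expanding $e^{p_i}$ in (1) gives, for each fixed $N$ and uniformly on the support of $\mu$,

$$
D_GD_{G_*}(f_G-f_{G_*})=\sum_{j,l}w_j^*w_l^*e^{q_j^*+q_l^*}\sum_{m=0}^N\frac{P_{j,m}\,(Z_j^*-Z_l^*)x+T_{j,m}}{m!}+O(\rho^{N+1}). \tag{3}
$$

Call an index $j$ *simple* if $q_j^*$ is not the midpoint of two other true gates. Every extreme point of the convex hull of the true gates gives a simple index, so one always exists. For simple $j$, the coefficient of $e^{2q_j^*}$ in (3) is $(w_j^*)^2\sum_mT_{j,m}/m!$.

**Lemma A.1.** *Let $0\le m\le N$.*

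*(a) If $j$ is simple, then $\|T_{j,m}\|\lesssim\delta+\rho^{N+1}$.*

*(b) For all $j$ and $l$, we have $\|P_{j,m}-P_{l,m}\|\lesssim\delta+\rho^{N+1}+\max_a\|\widetilde T_{a,m}\|$.*

*Proof.* Apply (F) to (3) and separate homogeneous degrees. For each $Q$,

$$
\sum_{q_j^*+q_l^*=Q}w_j^*w_l^*\big[P_{j,m}(Z_j^*-Z_l^*)x+T_{j,m}\big]=O(\delta+\rho^{N+1}). \tag{4}
$$

Taking $Q=2q_j^*$ proves (a).

For (b), put $g_j(x)=q_j^*(K^{-1}x)$. On $L$-tuples of forms of degree $2m$, define the linear map

$$
\Lambda(P)=\Big(\sum_{q_j^*+q_l^*=Q}w_j^*w_l^*P_j\,(g_j-g_l)\Big)_Q .
$$

The inner product of (4) with $K^{-1}x$ bounds $\Lambda(P_{\cdot,m})$ by the right side of (b). It therefore suffices to show that $\Lambda(P)=0$ forces $P_1=\dots=P_L$.

Fix $x$ at which the $g_j(x)$ are distinct, and set

$$
A(s)=\sum_jw_j^*P_j(x)e^{sg_j(x)},\qquad B(s)=\sum_jw_j^*e^{sg_j(x)}.
$$

Multiply the entries of $\Lambda(P)$ by $e^{sQ(K^{-1}x)}$ and sum. This gives $A'B-AB'=0$, so $A/B$ is constant and the $P_j(x)$ are all equal. Such $x$ are dense. ∎

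**Lemma A.2.** *Let $k\ge2$, and suppose that $\rho^k\lesssim\delta$ fails on $\mathcal G$. Then there is a sequence in $\mathcal G$, with fixed cells, along which*

$$
\rho\to0,\qquad\delta=o(\rho^k),\qquad w_i\to\bar w_i>0,\qquad p_i/\rho\to\bar p_i .
$$

*Every cell contains an index with $\bar p_i\ne0$. For simple $j$ and $m\le k$, we have $T_{j,m}=o(\rho^k)$.*

*Proof.* Take a sequence with $\delta/\rho^k\to0$. Since $\rho$ is bounded, $\delta\to0$. By compactness and Proposition 4.1, all gates of every limit point are true gates. The weights are bounded below, so $\rho\to0$. Pass to a subsequence on which the cells are fixed and the stated limits exist.

By (2) and Lemma A.1(b), $P_{j,2}-P_{l,2}=O(\delta+\rho^3)=o(\rho^2)$. Hence $(w_j^*)^{-1}\sum_{i\in\mathcal V_j}\bar w_i\bar p_i^2$ does not depend on $j$. It is nonzero because $\|\bar p_i\|=1$ for some $i$. The last claim is Lemma A.1(a) with $N=k$. ∎

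For the lower bounds, let $H$ be a finitely supported probability measure on matrices. The convolution $G_**H$ splits every true atom according to $H$. Gates are linear in $Z$, so $D_{G_**H}=D_{G_*}D_H$ and

$$
f_{G_**H}=f_{G_*}+f_H .
$$

**Lemma A.3.** *Let $t\ge2$, and let $G_\epsilon=G_**H_\epsilon$ belong to $\mathcal G$ for all small $\epsilon>0$. Suppose that $f_{H_\epsilon}=\epsilon^th+o(\epsilon^t)$ uniformly on the support of $\mu$, where $h$ is polynomial and $\widetilde h$ has a nonzero homogeneous part of degree $2t$. Then the rate is no faster than $n^{-1/(2t)}$.*

*Proof.* **Step 1: Measures with accurate gates cannot imitate $G_\epsilon$.** We claim that there is $c>0$ such that, for $\epsilon<c$ and $G\in\mathcal G$,

$$
\rho(G)\le c\epsilon\quad\Longrightarrow\quad\|f_G-f_{G_\epsilon}\|_\mu\ge c\epsilon^t. \tag{5}
$$

Otherwise there is a sequence with $\epsilon\to0$, $\rho=o(\epsilon)$ and $f_G-f_{G_*}=\epsilon^th+o(\epsilon^t)$ in $L^2(\mu)$. Compactness and Proposition 4.1 give $D_G\to D_{G_*}$ uniformly on the support of $\mu$. The left side of (3) is then $\epsilon^tD_{G_*}^2h+o(\epsilon^t)$.

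Take $N=t$ and a simple $j$. Comparing coefficients of $e^{2q_j^*}$ by (F) yields

$$
\sum_{m\le t}\frac{T_{j,m}}{m!}=\epsilon^th+o(\epsilon^t).
$$

So $\epsilon^{-t}\widetilde T_{j,t-1}/(t-1)!$ converges to the part of $\widetilde h$ of degree $2t$. By (2) it also converges to zero, a contradiction.

**Step 2: Change of measure.** By Proposition 4.2, there is $C$ such that $\|f_{\widehat G_n}-f_G\|_\mu\le Cn^{-1/2}$ has $\mathbb P_G$-probability at least $1/2$, for all $G\in\mathcal G$ and all large $n$. Take any $M$ with $cM^t>C$, and set $\epsilon=Mn^{-1/(2t)}$. By (5), the event $E=\{\rho(\widehat G_n)>c\epsilon\}$ has $\mathbb P_{G_\epsilon}(E)\ge1/2$.

The Cauchy–Schwarz inequality and the second moment of the Gaussian likelihood ratio give

$$
\tfrac14\le\mathbb P_{G_\epsilon}(E)^2\le\mathbb P_{G_*}(E)\,\exp\Big(\frac n{\nu^2}\sup_{\operatorname{supp}\mu}|f_{H_\epsilon}|^2\Big)\le\mathbb P_{G_*}(E)\,e^{C'M^{2t}} .
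$$

Since $M$ can be arbitrarily large, the lemma follows. ∎

The numerator of $f_H$ is $\sum_m\Phi_m/m!$, where

$$
\Phi_m(x)=\int q_\Delta(x)^m\,\Delta x\;dH(\Delta).
$$

We say that $H$ has *order $t$* if $\Phi_0=\dots=\Phi_{t-2}=0$ and $\widetilde\Phi_{t-1}\ne0$. In that case its dilations by $\epsilon$ have the expansion required in Lemma A.3, with $h=\Phi_{t-1}/(t-1)!$.

### A.3 Proof of Theorem 5.1

**Step 1: Reduction to a plane.** Let $\lambda=|\lambda|e^{\mathrm i\phi}$ be an eigenvalue attaining $\theta(K)$. A left eigenvector gives a real-linear map $z:\mathbb R^d\to\mathbb C$ with $z(Kx)=\lambda z(x)$. This map is onto because $\lambda$ is not real.

For $\alpha,\beta\in\mathbb C$, define the matrix $\Delta(\alpha,\beta)$ by

$$
y^\top\Delta(\alpha,\beta)\,x=\operatorname{Re}\big[(\alpha\overline{z(y)}+\beta z(y))\,z(x)/\lambda\big].
$$

Its rank is at most two, and at most one when $|\alpha|=|\beta|$. Writing $z=z(x)$, its gate is $|z|^2\operatorname{Re}\alpha+\operatorname{Re}(\beta z^2)$.

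Let $(\alpha,b)\in\mathbb C\times(0,\infty)$ be random with finite support, and let $\omega$ be an independent uniform $t$-th root of unity. Let $H$ be the law of $\Delta(\alpha,b\omega)$. For $z\neq0$, put $e^{\mathrm i\psi}=\omega z/\bar z$. Then

$$
q_\Delta(x)=|z|^2(\operatorname{Re}\alpha+b\cos\psi),\qquad 
y^\top\Delta x=\operatorname{Re}\big[(\alpha+e^{2\mathrm i\phi}be^{-\mathrm i\psi})\,\overline{z(y)}\,z/\lambda\big].
$$

For $m\le t-2$, the integrand of $\Phi_m$ is a trigonometric polynomial in $\psi$ of degree less than $t$. We may therefore take $\psi$ uniform on the circle, and the term with $\sin\psi$ averages to zero. This gives

$$
y^\top\Phi_m(x)=|z|^{2m}\operatorname{Re}\big[\kappa_m\overline{z(y)}\,z/\lambda\big],\qquad
\kappa_m=\mathbb E\big[(\operatorname{Re}\alpha+b\cos\psi)^m(\alpha+e^{2\mathrm i\phi}b\cos\psi)\big]. \tag{6}
$$

Next, $\widetilde\Phi_{t-1}(x)=\mathbb E[q_\Delta(x)^{t-1}q_\Delta(K^{-1}x)]$ is a polynomial in $z$ and $\bar z$, and

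$$
\text{its coefficient of }z^{2t}\text{ is }\ 2^{-t}\lambda^{-2}\,\mathbb E\,b^t\ne0. \tag{7}
$$

Hence $H$ has order $t$ as soon as $\kappa_0=\dots=\kappa_{t-2}=0$. It remains to choose the law of $(\alpha,b)$ in each case.

**Step 2: The case $r\ge2$ and $\theta(K)>45^\circ$.** Here $s=\sqrt{-\cos2\phi}$ is positive. Put

$$
\alpha=-e^{2\mathrm i\phi}\xi/s,\qquad b=\sqrt{1-\xi^2},
$$

and first let $\xi$ be uniform on $[-1,1]$. Then $\xi$ and $\zeta=b\cos\psi$ are two coordinates of a uniform point on the unit sphere in $\mathbb R^3$. Since $\operatorname{Re}\alpha=s\xi$,

$$
\kappa_m=e^{2\mathrm i\phi}\,\mathbb E\big[(s\xi+\zeta)^m(\zeta-\xi/s)\big].
$$

The vectors $(s,1)$ and $(-1/s,1)$ are orthogonal, so a reflection shows that $\kappa_m=0$.

After averaging over $\psi$, the integrand is a polynomial in $\xi$ of degree at most $m+1$. Replacing the law of $\xi$ by the $t$-point Gauss–Legendre rule therefore keeps $\kappa_m=0$ for $m\le t-2$. We obtain a measure of order $t$ with at most $t^2$ atoms.

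**Step 3: The case $r\ge2$ and $\theta(K)=45^\circ$.** Now $e^{2\mathrm i\phi}=\pm\mathrm i$. Fix a small $a>0$, and define $H_\epsilon$ by

$$
t=4,\qquad b=\epsilon,\qquad\alpha=\sigma\Big(\frac{\epsilon^2}{2a}-ae^{2\mathrm i\phi}\Big),
$$

where $\sigma$ is a uniform sign. The gates are $O(\epsilon)$, so the terms with $m\ge5$ contribute $O(\epsilon^5)$. Symmetry under $\Delta\mapsto-\Delta$ gives $\Phi_0=\Phi_2=\Phi_4=0$. By (6),

$$
\kappa_1=\frac{\epsilon^4}{4a^2}-\frac{\epsilon^2}2e^{2\mathrm i\phi}+\frac{\epsilon^2}2e^{2\mathrm i\phi}=\frac{\epsilon^4}{4a^2}.
$$

Finally, $\Phi_3$ is a polynomial in $\epsilon$ divisible by $\epsilon^3$. The coefficient of $\epsilon^3$ in its integrand is odd in $\sigma$, so it averages to zero. Thus $f_{H_\epsilon}=\epsilon^4h+O(\epsilon^5)$ for a polynomial $h$. By (7), the part of $\widetilde h$ of degree $8$ is nonzero. The measure $H_\epsilon$ has eight atoms.

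**Step 4: The case $r=1$ and $\theta(K)=60^\circ$.** Take $t=4$, $b=1$ and $\alpha=\sigma e^{-\mathrm i\phi}$. Symmetry gives $\kappa_0=\kappa_2=0$, and $\kappa_1=\frac12(1+2\cos2\phi)=0$. This measure has order $4$ and eight atoms of rank one.

**Step 5: The case $r=1$ and $\theta(K)>60^\circ$.** Take $\alpha=be^{\mathrm i\chi}$, so that every atom has rank one. With $X=\cos\chi+\cos\psi$, formula (6) becomes

$$
\kappa_m=\mathbb E\big[b^{m+1}\gamma_m(\chi)\big],\qquad\gamma_m(\chi)=\mathbb E_\psi\big[X^m(e^{\mathrm i\chi}+e^{2\mathrm i\phi}\cos\psi)\big].
$$

We first show that every nonzero real-linear functional takes both signs on the curve $\gamma_m$.

Let $M_m(\chi)=\mathbb E_\psi X^m$. Then $M_m'=-m\sin\chi\,M_{m-1}$. Integration by parts gives $\mathbb E_\psi[X^m\cos\psi]=m\,\mathbb E_\psi[X^{m-1}\sin^2\psi]$, which rearranges to

$$
(m+1)M_{m+1}=(2m+1)\cos\chi\,M_m+m\sin^2\chi\,M_{m-1}.
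$$

Substituting $\cos\psi=X-\cos\chi$ in $\gamma_m$ and using these two identities, we find

$$
e^{-\mathrm i\phi}\gamma_m=g-\frac{\mathrm i\,g'}{m+1},\qquad g=\cos\phi\,M_{m+1}+\sin\phi\,\sin\chi\,M_m .
$$

At $\chi=\pm\pi/3$ we have $2X=1+e^{\mathrm i\psi}+e^{-\mathrm i\psi}$. The Fourier coefficients of $X^m$ are then symmetric and unimodal, with a positive central coefficient. Hence $M_m>0$ and

$$
\tfrac32M_m-M_{m+1}=\mathbb E_\psi[X^m(1-\cos\psi)]\ge0.
$$

Since $|\cos\phi|<1/2$, it follows that

$$
|\cos\phi|\,M_{m+1}<\tfrac34M_m<\tfrac{\sqrt3}2|\sin\phi|\,M_m .
$$

So $g(\pi/3)$ and $g(-\pi/3)$ have opposite signs. Suppose that $Ag+Bg'\ge0$ everywhere. Evaluating at a maximum and a minimum of $g$ gives $A=0$. Then $B=0$, because $g$ is periodic and nonconstant. This proves the claim about $\gamma_m$.

Now consider the points $(b^{m+1}\gamma_m(\chi))_{m=0}^{t-2}\in\mathbb C^{t-1}$ with $b>0$. If their convex hull missed the origin, there would be real-linear functionals $\ell_m$, not all zero, with

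$$
\sum_mb^{m+1}\ell_m(\gamma_m(\chi))\ge0\qquad\text{for all }b>0\text{ and all }\chi.
$$

Letting $b\to\infty$ shows that the last nonzero $\ell_m$ is nonnegative on $\gamma_m$, a contradiction. By Carathéodory's theorem, some law of $(b,\chi)$ on at most $2t-1$ points has $\kappa_0=\dots=\kappa_{t-2}=0$. The resulting $H$ has order $t$ and fewer than $2t^2$ atoms.

**Conclusion.** In all four cases, the assumptions on the ranks and on $L'$ ensure that $G_**H_\epsilon\in\mathcal G$ for small $\epsilon$. Lemma A.3 completes the proof. ∎

### A.4 Proof of Theorem 5.2

**Part (a).** Suppose that $\rho^k\lesssim\delta$ fails, and take the sequence of Lemma A.2. Some cell $\mathcal V_j$ has at most $k$ indices, and by assumption $j$ is simple. Dividing (2) by $\rho^{m+1}$ and passing to the limit gives

$$
\sum_{i\in\mathcal V_j}\bar w_i\,\bar p_i(x)^m\,\bar p_i(K^{-1}x)=0,\qquad m=0,\dots,k-1 .
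$$

Merge equal forms $\bar p_i$ by adding their weights. At a generic $x$ the remaining values $\bar p_i(x)$ are distinct, so this Vandermonde system forces $\bar p_i(K^{-1}x)=0$. Thus all $\bar p_i$ in the cell vanish, contradicting Lemma A.2.

Therefore $\rho^k\lesssim\delta$. Lemma A.1(a) with $N=k-1$ now gives $\|T_{j,0}\|\lesssim\delta$ for all $j$. Both claims follow from Proposition 4.2.

**Part (b).** Let $\lambda=\mathrm i\tau$ be an imaginary eigenvalue, with $z$ as in Appendix A.3. Choose $u\ne0$, taking it in the range of $Z_1^*$ if $Z_1^*\ne0$. Define $\Delta_\omega x=u\operatorname{Im}(\omega z(x))/\tau$. The gate of $\Delta_\omega$ is $u(x)\operatorname{Re}(\omega z(x))$, and every $Z_j^*+\epsilon\Delta_\omega$ has rank at most $r$.

Let $H$ be the law of $\Delta_\omega$ for a uniform $k$-th root of unity $\omega$. Then

$$
\Phi_m(x)=\tau^{-1}u(x)^m\;\mathbb E\big[\operatorname{Re}(\omega z)^m\operatorname{Im}(\omega z)\big]\;u .
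$$

The function $\cos^m\psi\,\sin\psi$ is a sine polynomial with leading term $2^{-m}\sin((m+1)\psi)$. The expectation is therefore zero for $m\le k-2$, and it equals $2^{1-k}\operatorname{Im}(z^k)$ for $m=k-1$. So $H$ has order $k$. Since $kL\le L'$, Lemma A.3 applies. ∎

### A.5 Proof of Theorem 5.3

The spectral condition enters through the following lemma.

**Lemma A.4.** *Let $w_i>0$ be finitely many weights.*

*(a) If $\theta(K)<45^\circ$ and quadratic forms $p_i$ satisfy $\sum_iw_i\,p_i(x)\,p_i(K^{-1}x)\equiv0$, then every $p_i$ is zero.*

*(b) If $\theta(K)<60^\circ$ and linear forms $a_i,b_i$ satisfy $\sum_iw_i\,a_i(y)\,a_i(x)\,b_i(x)\,b_i(K^{-1}x)\equiv0$, then every $a_ib_i^\top$ is zero.*

*Proof.* We first diagonalize. Suppose that one of the identities has a nontrivial solution with a matrix $S$ in place of $K^{-1}$. If $\pi$ is a surjective linear map and $S\pi=\pi S'$, pulling back along $\pi$ gives a nontrivial solution for $S'$. Nontrivial solvability also passes to limits of $S$, because solutions can be normalized.

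By the real Jordan form, the closure of the similarity class of $K^{-1}$ contains a block-diagonal matrix whose blocks multiply $\mathbb R$ or $\mathbb C$ by an eigenvalue. On the real blocks, pull back along $\operatorname{Re}:\mathbb C\to\mathbb R$. We may thus assume that $K^{-1}=\operatorname{diag}(\lambda_1,\dots,\lambda_s)$ on $\mathbb C^s$. Inversion preserves angles to the real axis, so the $\lambda_a$ satisfy the assumed bound.

(a) On the first complex coordinate, write $p_i=c_i|z|^2+\operatorname{Re}(\beta_iz^2)$. Averaging the identity over $|z|=1$ gives

$$
\sum_iw_i\big(c_i^2|\lambda_1|^2+\tfrac12|\beta_i|^2\operatorname{Re}(\lambda_1^2)\big)=0 .
$$

Since $\operatorname{Re}(\lambda_1^2)>0$, each $p_i$ vanishes on this coordinate, and likewise on every coordinate.

On the first two coordinates we then have $p_i=\operatorname{Re}(\alpha_i\bar z_1z_2+\beta_iz_1z_2)$. Averaging over $|z_1|=|z_2|=1$ gives

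$$
\sum_iw_i\big(|\alpha_i|^2\operatorname{Re}(\bar\lambda_1\lambda_2)+|\beta_i|^2\operatorname{Re}(\lambda_1\lambda_2)\big)=0 .
$$

The two real parts are $\operatorname{Re}\lambda_1\operatorname{Re}\lambda_2\pm\operatorname{Im}\lambda_1\operatorname{Im}\lambda_2$. They are nonzero and have the same sign, so $\alpha_i=\beta_i=0$. The same holds for every pair of coordinates, and hence $p_i=0$.

(b) On the first coordinate, write $a_i=\operatorname{Re}(A_iz)$ and $b_i=\operatorname{Re}(B_iz)$. Taking $y=x$ and averaging over $|z|=1$ gives

$$
\sum_iw_i\big(|A_iB_i|^2\operatorname{Re}\lambda_1+\tfrac12\operatorname{Re}(\bar A_i^2B_i^2\lambda_1)\big)=0 .
$$

Since $|\operatorname{Re}\lambda_1|>|\lambda_1|/2$, every term with $A_iB_i\ne0$ is nonzero and has the sign of $\operatorname{Re}\lambda_1$. Hence, on each coordinate, one of $a_i$ and $b_i$ vanishes.

Now let $x_1$ and $x_2$ lie in the first and second coordinates, and take $x=x_1+x_2$ and $y=x_1$. A term can be nonzero only if $a_i$ is nonzero on the first coordinate. Then $b_i$ vanishes there, so it must be nonzero on the second coordinate, where $a_i$ in turn vanishes. The identity becomes

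$$
\sum_iw_i\,a_i(x_1)^2\,b_i(x_2)\,b_i(\lambda_2x_2)=0 .
$$

Average over both circles and use $\operatorname{Re}\lambda_2\ne0$. We find that, for each $i$, either $a_i$ vanishes on the first coordinate or $b_i$ vanishes on the second. This holds for every ordered pair of coordinates, so $a_ib_i^\top=0$. ∎

We now prove that $\rho^2\lesssim\delta$. Suppose not. Take the sequence of Lemma A.2 with $k=2$, and fix a simple index $j$. In Steps 1 and 2, all sums run over $i\in\mathcal V_j$.

**Step 1: The case $r\ge2$.** Since $T_{j,1}=o(\rho^2)$, equation (2) gives $\sum\bar w_i\,\bar p_i(x)\,\bar p_i(K^{-1}x)\equiv0$. By Lemma A.4(a), all $\bar p_i$ in the cell vanish. This contradicts Lemma A.2.

**Step 2: The case $r=1$.** Let $\eta=\max_{i\in\mathcal V_j}\|\Delta_i\|$. Lemma A.2 gives $\rho\lesssim\eta$.

We first check that $\eta\to0$. Write $Z_j^*K=uv^\top$. By unique factorization, a matrix $Z$ of rank at most one with gate $q_j^*$ has $ZK\in\{uv^\top,vu^\top\}$. By Proposition 4.1, the limiting atoms of the cell have this gate and have weighted mean $Z_j^*$. They must therefore all equal $Z_j^*$.

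Pass to a subsequence with $\Delta_iK/\eta\to C_i$, where the $C_i$ are not all zero. Since $T_{j,1}=o(\eta^2)$,

$$
\sum\bar w_i\,(x^\top C_ix)\,C_iK^{-1}x\equiv0. \tag{8}
$$

By Lemma A.4(b), this is impossible if every $C_i$ has rank at most one. That settles the case $Z_j^*=0$.

Otherwise take $|u|=1$ and $v\ne0$. Each $C_i$ is tangent to the manifold of rank-one matrices at $uv^\top$, so $C_i=a_iv^\top+ub_i^\top$ with $a_i\perp u$. The components of (8) orthogonal and parallel to $u$ give

$$
\sum\bar w_i\,(x^\top C_ix)\,a_i\equiv0,\qquad\sum\bar w_i\,(x^\top C_ix)\,b_i(K^{-1}x)\equiv0. \tag{9}
$$

*Suppose that $v$ is not parallel to $u$.* For $x\perp u$, the inner product of the first identity with $x$ reads $v(x)\sum\bar w_ia_i(x)^2=0$. Hence every $a_i$ is zero, and every $C_i$ has rank at most one. This has already been excluded.

*Suppose that $v=\gamma u$.* Put $s_i=\gamma a_i+b_i$, so that $x^\top C_ix=u(x)s_i(x)$. The two identities in (9) combine to give $\sum\bar w_i\,s_i(x)\,s_i(K^{-1}x)\equiv0$. Lemma A.4(b), applied to the pairs $(u,s_i)$, gives $s_i=0$. Thus $C_i=\gamma(a_iu^\top-ua_i^\top)$.

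The matrix $B_i=Z_iK$ has rank at most one, so

$$
(u^\top B_iu)(y^\top B_iy)=(y^\top B_iu)(u^\top B_iy).
$$

For $y\perp u$ we have $y^\top B_iy=p_i(y)$, and dividing by $\eta^2$ yields $p_i(y)/\eta^2\to-\gamma a_i(y)^2$. On the other hand,

$$
\sum w_i\,p_i(y)=w_j^*\,y^\top T_{j,0}(Ky)=o(\eta^2).
$$

So $\sum\bar w_ia_i(y)^2=0$ for all $y\perp u$. Then every $C_i$ vanishes, a contradiction.

**Step 3: Weights and means.** We now have $\rho^2\lesssim\delta$, and we apply Lemma A.1 with $N=1$. Note that $\widetilde T_{l,0}(x)=P_{l,1}(K^{-1}x)$ for every $l$.

Part (a) gives $P_{j,1}=O(\delta)$ for a simple $j$. Part (b) with $m=1$ extends this bound to every cell. Part (b) with $m=0$ then gives $P_{j,0}-P_{l,0}=O(\delta)$. Since $\sum_lw_l^*P_{l,0}=1$, each $P_{l,0}$ equals $1+O(\delta)$. Hence $\mathcal D(G)\lesssim\delta$, and Proposition 4.2 gives the rate.

**Step 4: Sharpness.** Choose $u$ as in Appendix A.4, and let $H$ be uniform on $\pm\Delta$, where $\Delta=uu^\top$. Then $\Phi_0=0$, and $\widetilde\Phi_1(x)=q_\Delta(x)\,q_\Delta(K^{-1}x)$ is a nonzero polynomial. So $H$ has order $2$, and Lemma A.3 applies. ∎

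### A.6 Proof of Proposition 4.2

We use normalized differences, a standard device for models that lose identifiability (Liu & Shao, 2003). Let

$$
\mathcal H=\Big\{\frac{f_{G'}-f_G}{\|f_{G'}-f_G\|_\mu}:\ G,G'\in\mathcal G,\ f_{G'}\ne f_G\Big\}.
$$

**Step 1: The class $\mathcal H$ is uniformly smooth.** By (1), the function $F=D_GD_{G'}(f_{G'}-f_G)$ has the form $\sum_{a=1}^Je^{Q_a(x)}C_ax$, with $J=(L')^2$ and uniformly bounded forms $Q_a$. Write $F=\sum_mF_m/m!$, where $F_m(x)=\sum_aQ_a(x)^mC_ax$. Let $[F]$ be the maximum of $|F_m(x)|$ over $m<J$ and over the complex unit ball.

For $x$ in that ball, the sequence $F_m(x)$ satisfies the linear recurrence with characteristic polynomial $\prod_a(s-Q_a(x))$. This polynomial has bounded coefficients, so $|F_m(x)|\le\Gamma^m[F]$ for a constant $\Gamma$ and all $m$. By homogeneity,

$$
|F(x)|\le[F]\,|x|\,e^{\Gamma|x|^2}\qquad\text{for all }x\in\mathbb C^d.
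$$

By Montel's theorem, the functions $F/[F]$ form a precompact family of entire functions. Every limit has $[\,\cdot\,]=1$, so it is nonzero and has positive $L^2(\mu)$ norm. Thus $[F]\lesssim\|F\|_\mu$.

On any real ball, the denominators $D_G$ are uniformly bounded above and away from zero, with uniformly bounded derivatives. Cauchy's estimates now show that, on such a ball, the derivatives of each order are bounded uniformly over $\mathcal H$.

**Step 2: Uniform deviations.** Multiply $h\in\mathcal H$ and $|h|^2$ by a fixed smooth cutoff equal to one on the support of $\mu$. Expand the results in Fourier series on a large cube. By Step 1, the coefficients are dominated by a single summable sequence. Bounding the variance of each Fourier mode gives

$$
\mathbb E\sup_{h\in\mathcal H}\Big|\frac1n\sum_s|h(X_s)|^2-1\Big|+\mathbb E\sup_{h\in\mathcal H}\Big|\frac1n\sum_s\varepsilon_s^\top h(X_s)\Big|\lesssim n^{-1/2}.
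$$

**Step 3: The least squares inequality.** Let $G$ generate the data. If $f_{\widehat G_n}\ne f_G$, write $f_{\widehat G_n}-f_G=\hat\delta h$ with $\hat\delta>0$ and $h\in\mathcal H$. Minimality of $\widehat G_n$ gives

$$
\hat\delta\cdot\frac1n\sum_s|h(X_s)|^2\le\frac2n\sum_s\varepsilon_s^\top h(X_s).
$$

By Step 2, $\hat\delta=O_P(n^{-1/2})$. The suprema in Step 2 do not depend on $G$, so the bound is uniform over $\mathcal G$. ∎
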